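# The value of a stored model in budget constrained training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperparameter optimisation algorithm AutoBCT of Cironis, Palczewski and Aivaliotis ends with the model trained last. We study how far the observed score, net of the cumulative cost, can be improved by storing earlier models. Over all linear Gaussian models of the AutoBCT framework, the largest gain from storing a first run with unit score noise and prior expected cost at most $c$ is $(1/e+o(1))\,c\log(1/c)$ as $c\to0$. The logarithm needs noisy running times. If running times are unknown but noiseless, a model marked for storage before training is worth at most twice its cost, for general score distributions. A non-Gaussian example shows that the constant 2 is optimal. Storing all models is worth no more than dividing the price of computation by 3 for noiseless running times, and by 8 in general. The best constants in this last statement remain open, but we prove a lower bound of 2 in Gaussian models, and of $e$ for its version in the stochastic order.

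## 1 Introduction

Training a machine learning model is a random experiment. Two runs with the same hyperparameters differ in their initial weights, in the order of the data and in the load of the machine. An algorithm that discards a good model cannot count on reproducing it. AutoBCT [4] learns how the score and the running time depend on the hyperparameters, decides when to stop, and ends with its latest model. The best score found so far is therefore not part of its state.

This paper asks how much is lost in this way. With known distributions nothing is lost, since a threshold rule is optimal and always accepts the current run. With learning, a model that looked poor may turn out to have been the best on offer. We compare the value of having kept it with the cost of training it, and find that the answer depends on how running times are learnt.

### 1.1 Main Contribution

We consider the objective
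$$
E\Big[h_\iota-\gamma\sum_{n=1}^{\tau}t_n^+\Big],\tag{1}
$$
where $h_n$ and $t_n$ are the score and the running time of run $n$, $\gamma>0$ is the price of computation, $\tau$ is the number of runs and $\iota$ is the run returned. For $\iota=\tau$ this is the opening problem of [4], with the truncation of costs introduced there to make the value finite. That paper goes on to replace the observed score by its mean, for which one repeated run recovers any earlier result. We keep the observed score, which cannot be recovered so simply.

Our first result concerns the linear Gaussian framework of [4]. Storing a first run with unit score noise and prior expected cost at most $c$ gains at most $(1/e+o(1))\,c\log(1/c)$ as $c\to0$, and some models attain this (Theorem 2.1). A stored model can thus be worth an arbitrarily large multiple of its cost. The mechanism is that the user can choose what to learn about the cost after seeing the stored score. The extremal models have many controls and very noisy running times.

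Our second result shows that such noise is necessary. For general score distributions and noiseless, possibly unknown, running times, each run marked in advance for storage is worth at most twice its cost. The constant 2 is optimal in this class (Theorem 2.2).

Lastly, the logarithm disappears when the gain is compared with the cost of the whole search. Any strategy can be converted into one that returns its last model. The resulting score stochastically dominates the best score of the original, and the expected number of runs of each control grows at most eightfold. No constant below $e$ is possible for this conversion (Theorem 2.3).

### 1.2 Related literature

Search with known distributions is governed by reservation values [13]. Search with learning goes back to [5, 12], and the case of recall with an unknown normal mean and variance is solved in [1]. Fees for revisiting past offers are studied in [8]. Cost-aware stopping rules for Bayesian optimisation, scored by the best value found, are analysed in [14]. These papers characterise or evaluate particular policies. We bound the value of recall uniformly over priors, with adaptive controls and unknown costs.

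The closest results to Theorem 2.3 concern the competition complexity of prophet inequalities. Under a hard limit on the number of draws, no fixed multiple of draws matches the expected maximum for all distributions [3]. For correlated sequences of length $n$, approximating the maximum within $1-\varepsilon$ takes $\Theta(n+\log\log(1/\varepsilon))$ copies of the sequence [7]. A constant suffices here because runs are counted in expectation and individual controls can be repeated.

We use several existing ideas. Charging the excess over a threshold to the cost of a run comes from [10, 13]. The two-point posteriors in Section 4.1 are those of concavification [9]. The supermartingale behind Theorem 2.3 is a form of the decoupling inequality for maxima [6].

### 1.3 Paper structure

Section 2 sets up the problem and states the results. Section 3 gives the algorithms behind the upper bounds and Section 4 the examples behind the lower bounds. Appendix A contains auxiliary estimates and Appendix B the proofs.

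## 2 Stochastic control problem

### 2.1 Model overview

A *tuning problem* has a standard Borel set of controls $\mathcal U$ and a parameter $\theta$ drawn from a prior. Given $\theta$, a run with control $u$ produces a score $h$ and a time $t$. They are independent of each other and of earlier runs, and their laws depend measurably on $(\theta,u)$. The cost of the run is $\xi=\gamma t^+$. We write
$$
c_\theta(u)=E_\theta[\xi],\qquad \tilde c_\theta(u)=E_\theta[\xi^2]/c_\theta(u).
$$
Running times are *noiseless* if $t$ is a function of $(\theta,u)$. In that case $\tilde c_\theta=c_\theta$.

A strategy $\pi$ chooses the control $u_{n-1}$ of run $n$ from past observations, possibly at random. At the same moment it decides whether this run will be stored. After $\tau\ge1$ runs it returns either the last run or a stored one. Let $C_\theta(\pi)$ be its expected total cost given $\theta$, and let $J_\theta(\pi)=E_\theta[h_\iota]-C_\theta(\pi)$. The strategy is *admissible* if $E[C_\theta(\pi)]<\infty$. We compare three suprema of $E[J_\theta(\pi)]$ over admissible strategies:

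- $V(\gamma)$, where nothing is stored (*no recall*);
- $V^u(\gamma)$, where the first run uses control $u$ and is the only one stored;
- $V^{\rm all}(\gamma)$, where every run is stored.

A *Gaussian model* is the tuning problem of [4]:
$$
h=H(u)+\sigma_H(u)\epsilon,\qquad t=T(u)+\sigma_T(u)\eta,\qquad H(u)=\alpha^T\phi(u),\quad T(u)=\beta^T\psi(u).
$$
Here $\epsilon,\eta$ are standard normal and $\theta=(\alpha,\beta)$ consists of two independent, possibly degenerate, Gaussian vectors. The bases $\phi,\psi$ are bounded, and $\sigma_H,\sigma_T$ are bounded and bounded away from zero. For finite $\mathcal U$, any two independent Gaussian families $H$ and $T$ have this form.

### 2.2 Technical details

The following assumptions hold throughout.

**(C)** For every $\theta$, $\inf_u c_\theta(u)>0$ and $\sup_uE_\theta[\xi^2]<\infty$.

**(I)** For every $\delta>0$ there is a prior-integrable $Z_\delta(\theta)\ge0$ such that $E_\theta(|h|-Z_\delta(\theta))^+\le\delta c_\theta(u)$ for all $u$.

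The *reservation value* $y_\theta(u)$ solves $E_\theta(h-y)^+=c_\theta(u)$. For any $y$ we have $h_\iota\le y+\sum_{n\le\tau}(h_n-y)^+$, and similarly for $|h_\iota|$. Hence, whenever $C_\theta(\pi)<\infty$,
$$
J_\theta(\pi)\le y_\theta^*:=\sup_u y_\theta(u),\qquad E_\theta|h_\iota|\le Z_{1/2}(\theta)+\tfrac12C_\theta(\pi).\tag{2}
$$
In particular, a strategy with $C_\theta<\infty$ almost surely is admissible as soon as $J_\theta$ has an integrable lower bound.

Let $\bar\Phi$ be the standard normal tail, $G(y)=E(\epsilon-y)^+$ and $z=G^{-1}$. In a Gaussian model,
$$
c_\theta=\gamma\sigma_T\,G(-T/\sigma_T),\qquad y_\theta=H+\sigma_H\,z(c_\theta/\sigma_H).\tag{3}
$$
The quantity $\log(1/c_\theta)$ grows at most quadratically in $\beta$, and $z(c)=O(\sqrt{\log(1/c)})$ as $c\to0$. So (C) and (I) hold, with $Z_\delta$ a multiple of $1+\|\alpha\|+\|\beta\|$.

### 2.3 Storing one model

Let $D(c)$ be the supremum of $V^u-V$ over all Gaussian models, all prices $\gamma$, and all controls $u$ with $\sigma_H(u)=1$ and $E[c_\theta(u)]\le c$.

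**Theorem 2.1.** *As $c\to0$,*
$$
D(c)=\Big(\frac1e+o(1)\Big)\,c\log\frac1c .
$$

By scaling, the corresponding supremum for $\sigma_H(u)=\sigma$ is $\sigma D(c/\sigma)$.

### 2.4 The role of noise in running times

**Theorem 2.2.** *The following hold.*

1. *In any tuning problem, for every admissible $\pi$ there is a strategy $\pi'$ without recall such that, for almost every $\theta$,*
$$
J_\theta(\pi')\ge J_\theta(\pi)-2E_\theta\Big[\sum_{n\le\tau,\ n\text{ stored}}\tilde c_\theta(u_{n-1})\Big].
$$
2. *If running times are noiseless, then $V^u-V\le2E[c_\theta(u)]$ and $V^{\rm all}(3\gamma)\le V(\gamma)$.*
3. *In a Gaussian model, $V^u-V\le2E[c_\theta(u)]+4\gamma\sigma_T(u)$.*
4. *For every $\kappa<2$ there is a finite tuning problem with noiseless running times and a control $a$ of cost 1 such that $V^a-V>\kappa$.*

Suppose that times are noiseless and that storing a run carries a surcharge of $\kappa$ times its cost. Assertions 1 and 4 say that storage is useless in every such problem if and only if $\kappa\ge2$. Assertion 3 shows that the logarithm in Theorem 2.1 requires $\gamma\sigma_T(u)$ to be much larger than the expected cost.

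### 2.5 Storing all models

**Theorem 2.3.** *The following hold.*

1. *For every admissible $\pi$ there is a strategy $\pi'$ without recall with two properties for almost every $\theta$. Its final score stochastically dominates the best score $\max_{n\le\tau}h_n$ of $\pi$. For every measurable set of controls, its expected number of runs in that set is at most 8 times that of $\pi$. Consequently $V^{\rm all}(8\gamma)\le V(\gamma)$.*
2. *There are finite tuning problems for which the two properties cannot both hold if 8 is replaced by a given constant smaller than $e$.*

The second assertion concerns the conversion. For the values themselves we have a lower bound within the framework of [4].

**Proposition 2.4.** *For every $\lambda<2$ there is a Gaussian model with three controls such that $V^{\rm all}(\lambda)>V(1)$.*

## 3 Replacing recall by retraining

The first two algorithms are called when $\pi$ is about to return a stored run with control $u$ and score $x$.

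**Algorithm 1** (Gaussian scores with $\sigma_H(u)=1$). The input is a small number $c'$, the estimated cost of $u$.

1. Run $u$ exactly $n=\lceil z(c')^4\rceil$ times and compute the average score $\bar h$.
2. Repeat $u$ until a score exceeds $\bar h+z(c')$, and stop.

**Algorithm 2** (falling threshold). Repeat $u$. Let $h'_s$ be the new scores and $S_s$ the total cost of the first $s$ repetitions. Stop at the first $s$ with $h'_s>x-S_s$.

Algorithm 2 lowers its demand by exactly the amount it has spent, so it needs no estimates. The third algorithm replaces $\pi$ as a whole.

**Algorithm 3** (replay).

1. Execute $\pi$ twice, independently. Let $M_1,M_2$ be the best scores of the two executions and $\underline M=\min(M_1,M_2)$. List the controls used, with multiplicity, as $v_1,\dots,v_k$.
2. Run each $v_i$ once more, obtaining $Y_1,\dots,Y_k$. Put
$$
A_i=\{y:\ y\ge\underline M,\ \ y>Y_j\text{ for }j<i,\ \ y\ge Y_j\text{ for }j>i\}.
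$$
3. If $Y_i\in A_i$ for some $i$, necessarily unique, repeat $v_i$ until a score falls in $A_i$, and stop.
4. Otherwise execute fresh copies of $\pi$, and stop at the first score that is at least $\underline M$.

## 4 Examples

In all examples $\gamma=1$ unless another price is indicated.

### 4.1 Choosing what to learn about the cost

Fix $c>0$, levels $c_1,\dots,c_m>c$, numbers $p,\delta\in(0,1)$ and $N=\lceil\delta^{-3}\rceil$. Take independent Gaussian variables as follows:

- $\alpha$ has variance 1 and $P(\alpha>0)=p$;
- $\zeta_1,\dots,\zeta_N\sim N(-\delta^2/2,\delta^2)$, with partial sums $S_0=0,S_1,\dots,S_N$;
- $B_j\sim N(\log(c_j/c),\delta^2)$ for $j\le m$.

Define
$$
\rho_j=\min\{r\ge0:S_r\ge B_j\}\wedge N,\qquad \hat c_j=c\,e^{S_{\rho_j}},\qquad d_j=(1-p)E[z(\hat c_j)]-E[B_j].
$$
The model has three more parameters: $K\ge1$, $k\ge1$ and $0<\omega\le1/K$. With $\Lambda=2K/E[\alpha^+]$, its controls are:

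| control | $H$ | $T$ | $\sigma_H$ | $\sigma_T$ |
|---|---|---|---|---|
| $a$ | $0$ | $\sigma_k(-k+S_N/k)$ | $1$ | $\sigma_k$ |
| gate $g_j$, $j\le m$ | $\Lambda\alpha$ | $K+d_j+B_j$ | $\omega$ | $\omega$ |
| step $f_{j,r}$, $j\le m$, $r\le N$ | $-K^3$ | $K^2(S_{r-1}-B_j)+\zeta_r$ | $\omega$ | $\omega$ |

The number $\sigma_k$ is chosen so that $E[c_\theta(a)]=c$.

For large $k$, control $a$ costs about $ce^{S_N}$ and its running time reveals almost nothing. The chance of a large score makes one gate worth running, while a second gate is too expensive. Gate $j$ reveals $B_j$. The steps $f_{j,r}$ then reveal the walk $S$ almost for free until it crosses $B_j$. The offsets $d_j$ make all gates equally good without recall. With a stored score, the user can pick the gate that suits it.

### 4.2 Noiseless running times

Fix integers $n>m\ge1$, $p\in(0,1)$ and $R\ge2n$. Put
$$
\lambda=\frac2{m+2},\qquad K=R^n,\qquad Q=\frac{K+1}p,\qquad W=2(Q+K+2).
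$$
The parameter has independent coordinates: $L$ is uniform on $\{1,\dots,n\}$, the keys $w_0,\dots,w_n$ are uniform on $\{0,1/R\}$, and $I$ is Bernoulli with mean $p$.

Control $a$ takes time 1 and draws a *level* $\ell$. The level equals $i$ with probability $\lambda R^{-i}$ for $1\le i\le L$, and equals 0 otherwise. The score is $v_\ell+w_\ell$, where $v_0=0$ and $v_i=R^i$. It therefore reveals both the level and its key.

The other controls are *tests* $(i,w)$, with $0\le i\le n$ and $w\in\{0,1/R\}$. If $w\ne w_i$, the test takes time $W$ and scores 0. If $w=w_i$, the test is called *closing* when $i=0$ or $L\ge i+m$. Its time is $1/R+K1_{\rm closing}$ and its score is $QI+K1_{\rm closing}$.

### 4.3 The constant $e$

Let $\theta=(L,w_1,\dots,w_k)$ be uniform over $L\in\{1,\dots,k+1\}$ and $w_i\in\{0,1/2\}$. All times equal 1. Control $a$ draws a uniform level $\ell\in\{1,\dots,k\}$ and scores $\ell+w_\ell$. A test $(i,w)$, with $1\le i\le k$ and $w\in\{0,1/2\}$, scores $k+1$ if $i<L$ and 0 otherwise. The strategy $\pi$ runs $a$ and then $(\ell,w_\ell)$.

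### 4.4 A Gaussian model with three controls

Take $\alpha$ as in Section 4.1, $\Lambda=3/E[\alpha^+]$, and an independent $\beta\sim N(0,1)$. Control $a$ has $H=0$ and $T=1+\omega\beta$. Controls $a_\pm$ have $H=\Lambda\alpha$ and $T=\pm10\beta$. Throughout, $\sigma_H=\omega^3$ and $\sigma_T=\omega^2$, with $\omega\le1$. One of $a_\pm$ is nearly free, and the running time of $a$ tells which.

**Conclusions.** The worst-case value of one stored run is determined exactly for noiseless running times, and asymptotically for Gaussian models. For storing all runs, the best factor in the price lies between 2 and 8 in Gaussian models, and we have not determined it. The lower bounds use specially built problems. We do not claim that the polynomial models in the experiments of [4] attain them.

# Appendices

## A Auxiliary estimates

**Lemma A.1.**

1. *The function $q=\bar\Phi/G=-(\log G)'$ is increasing. It satisfies $y\le q(y)\le y^++2$ and $q(y)-y=E[((\epsilon-y)^+)^2]/G(y)$.*
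2. *The function $s(x)=\sup_y(x-y)^+/G(y)$ is finite and non-decreasing. As $c\to0$, both $E[s(\epsilon\wedge z(c))]$ and $E[s(\epsilon)1_{\{\epsilon\le z(c)\}}]$ equal $(1/e+o(1))\log(1/c)$.*

*Proof.* The function $G$ is log-concave, being the tail integral of a log-concave function, so $q$ increases. The identity follows by integration by parts. It shows that $q(y)-y$ is the mean of the density proportional to $re^{-yr-r^2/2}$ on $r>0$. This mean decreases in $y$ and equals $\sqrt{\pi/2}$ at $y=0$, which gives the bounds.

The derivative of $(x-y)/G(y)$ in $y$ has the sign of $x-y-1/q(y)=x-E[\epsilon\mid\epsilon>y]$. For $x>0$ the maximiser therefore satisfies $x-y=1/q(y)$, and $s(x)=1/\bar\Phi(y)$. As $x\to\infty$ we have $y(x-y)\to1$, so $s(x)\bar\Phi(x)\to1/e$. Finally,
$$
E\big[1_{\{\epsilon\le z(c)\}}/\bar\Phi(\epsilon)\big]=-\log\bar\Phi(z(c))=-\log\big(c\,q(z(c))\big)\sim\log(1/c),
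$$
and the part $\epsilon>z(c)$ contributes $s(z(c))\bar\Phi(z(c))=O(1)$. ∎

**Lemma A.2.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. If $c'\le c_\kappa$, scores are $N(H,1)$ and each run costs $c'$, then Algorithm 1 has expected net payoff at least $H+z(\kappa c')$. Its expected cost is bounded uniformly in $c'$ and $H$.*

*Proof.* Write $z=z(c')$ and $\chi=\bar h-H\sim N(0,1/n)$. The expected net payoff is
$$
H+z-nc'+E\Big[\frac{G(z+\chi)-G(z)}{\bar\Phi(z+\chi)}\Big].
$$
By convexity the numerator is at least $-|\chi|\bar\Phi(z)$. The normal hazard rate at $y\ge0$ is $y+1/q(y)\le y+1$, so
$$
\bar\Phi(z)/\bar\Phi(z+\chi)\le\exp\big((z+1)|\chi|+\chi^2/2\big).
$$
As $n\ge z^4$ and $nc'=O(z^{-2})$, the payoff is at least $H+z-O(z^{-2})$. Lemma A.1 gives $z-z(\kappa c')\ge\log\kappa/(z+2)$, which proves the first claim. The same estimate bounds the expected cost by $nc'+O(1/q(z))$. ∎

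**Lemma A.3.** *Fix $\theta$ and $u$. Algorithm 2 started from $x$ has expected net payoff at least $x-\mathcal L_u(x)$, where $\mathcal L_u\ge0$ and $E_\theta[\mathcal L_u(h)]\le2\tilde c_\theta(u)$ for a score $h$ of control $u$. Its expected number of runs is at most $1+|x|$ times a constant depending only on $\theta$.*

*Proof.* Write $c=c_\theta(u)$, $\tilde c=\tilde c_\theta(u)$ and $F(r)=E_\theta(h-r)^+$. Lorden's inequality [11] states that the expected overshoot of a non-negative random walk $S$ over any level $y\ge0$ is at most $E[\xi^2]/E[\xi]$. With Wald's identity it gives
$$
\sum_{s\ge1}P(S_s\le y)\le\frac yc+\frac{\tilde c}c-1.\tag{4}
$$
Once the threshold is below $-2\sup_uE_\theta|h|-1$, each run is accepted with probability at least $1/2$. Together with (4) and (C), this bounds the expected number $\nu$ of runs.

If $\xi_s$ are the costs of the repetitions, the net payoff is
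$$
h'_\nu-S_\nu=x-\sum_{s\le\nu}\big[2\xi_s-(h'_s-x+S_s)^+\big].
$$
The event $\{s\le\nu\}$ is determined by the first $s-1$ runs, and $h'_s$ is independent of those runs and of $\xi_s$. Hence the expected payoff is
$$
x-E\sum_{s\le\nu}\big[2c-F(x-S_s)\big]\ge x-\mathcal L_u(x),\qquad \mathcal L_u(x):=\sum_{s\ge1}E\big(2c-F(x-S_s)\big)^+.
$$
Let $\Psi(y)=E_\theta(2c-F(h-y))^+$. It is continuous, non-increasing, at most $2c$, and tends to zero at infinity. Since $F'(r)=-P_\theta(h>r)$ almost everywhere,
$$
\int_0^\infty\Psi(y)\,dy=\int_{\mathbb R}P_\theta(h>r)\,(2c-F(r))^+\,dr=2c^2.
$$
Integrating (4) against $-d\Psi$ yields
$$
E_\theta[\mathcal L_u(h)]=\sum_{s\ge1}E[\Psi(S_s)]\le2c+\Psi(0)(\tilde c/c-1)\le2\tilde c.\qquad∎
$$

**Lemma A.4.** *Let $\mathcal G$ be the current information and let $Y$ be $\mathcal G$-measurable. Suppose that each control is of one of two kinds.*

- *It is idle: given $\mathcal G$, its observed outcome is independent of $\theta$, and $E[(h-Y)^+\mid\mathcal G]\le E[\xi\mid\mathcal G]$.*
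- *Every continuation beginning with it has conditional expected payoff at most $Y$.*

*Then every continuation without recall has conditional expected payoff at most $Y$.*

*Proof.* Idle runs leave the posterior unchanged. If only idle runs are made, the final score is at most $Y+\sum(h_n-Y)^+$. Otherwise the payoff from the first non-idle run onwards has conditional mean at most $Y$. In both cases add the terms $(h_n-Y)^+-\xi_n$ of the initial idle runs, which have non-positive conditional means. ∎

## B Proofs

### Proof of Theorem 2.1: upper bound

Let $\pi$ be admissible for $V^u$, with observation filtration $(\mathcal F_n)$. Put $\hat c=E[c_\theta(u)\mid\mathcal F_\tau]$. Let $\mathcal S$ be generated by $\alpha$, all score noises $\epsilon_n$ and the randomisation of $\pi$.

Given $\mathcal S$, each control is a function of the earlier running times. The likelihood of $\beta$ is thus the same product of Gaussian densities with or without $\mathcal S$. Since $\mathcal S$ is independent of $\beta$,
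$$
E[c_\theta(u)\mid\mathcal F_\tau\vee\mathcal S]=\hat c,\qquad E[\hat c\mid\epsilon_1]=E[c_\theta(u)]\le c.\tag{5}
$$

Fix $\kappa>1$. When $\pi$ would return the stored run, use Algorithm 1 with $c'=\hat c$ if $\hat c\le c_\kappa$. Otherwise run $u$ once and stop. Neither procedure looks at the new running times, so by (5) each new run may be charged $\hat c$.

By Lemma A.2 the new strategy is admissible. Given $\mathcal F_\tau$ and $\alpha$, the replacement has expected net payoff at least $H(u)+z^\circ(\hat c)$, where
$$
z^\circ(c')=\begin{cases}z(\kappa c'),&c'\le c_\kappa,\\-c',&c'>c_\kappa.\end{cases}
$$
The stored score is $H(u)+\epsilon_1$, so the loss is at most $E(\epsilon_1-z^\circ(\hat c))^+$.

The definition of $s$ gives, for all $x$ and $c'$,
$$
(x-z^\circ(c'))^+\le(x-z(c))^++c'\big[\kappa\,s(x\wedge z(c))+1+x^+/c_\kappa\big].
$$
Taking expectations and using (5),
$$
D(c)\le c\,\big[\kappa\,E\,s(\epsilon\wedge z(c))+2+1/c_\kappa\big].
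$$
Apply Lemma A.1 and then let $\kappa\downarrow1$. ∎

### Proof of Theorem 2.1: lower bound

We use the model of Section 4.1.

*Step 1: the cost of $a$.* By (3), $c_\theta(a)=cR_k/E[R_k]$, where
$$
\log R_k=\log\frac{G(k-S_N/k)}{G(k)}=\int_{k-S_N/k}^kq(y)\,dy.
$$
Lemma A.1 gives $\log R_k\to S_N$ and $-3|S_N|-S_N^2\le\log R_k\le3|S_N|$. As $E[e^{S_N}]=1$, the cost $c_\theta(a)$ converges to $ce^{S_N}$ pointwise and in every $L^r$, $r<\infty$.

Define the *limit model* by charging $ce^{S_N}$ for $a$ and leaving its running time unobserved. Write $V_{(k)}$ and $V_{(\infty)}$ for the values without recall in the two models.

*Step 2: $\limsup_kV_{(k)}\le V_{(\infty)}$ for fixed $K,\omega$.* By Step 1, $\underline c(\theta):=\inf_{k,u}c_\theta(u)$ is positive, and one function $Z=Z_{1/2}$ of linear growth serves for all $k$. Since $V_{(k)}\ge-c$, (2) shows that strategies within 1 of the optimum have expected cost at most a constant $C$. For such strategies and any $b>0$,
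$$
P(\tau>n)\le P(\underline c<b)+C/(nb).
$$
So $P(\tau>n)\to0$ uniformly in $k$.

On $\{\tau>n\}$ replace the continuation by one final run of $a$. By (2) this loses at most $E[(Z+c_\theta(a))1_{\{\tau>n\}}]$, which tends to zero uniformly in $k$.

Now use the truncated strategy in the limit model, supplying it with simulated $N(-k\sigma_k,\sigma_k^2)$ times for $a$. The joint law of $\theta$ and the trajectory changes by at most $(n+1)E|S_N|/k$ in total variation. Replace each realised cost by its mean given $\theta$. The payoffs are then bounded in $L^2$ uniformly in $k$, and the mean costs converge in $L^1$. The two expected payoffs therefore differ by $o(1)$ as $k\to\infty$, uniformly over truncated strategies. Letting $n\to\infty$ proves the claim.

*Step 3: $V_{(\infty)}\le K+o(1)$ as $K\to\infty$, uniformly in $\omega\le1/K$.* By (3), the reservation value of a gate or a step is $H-T$. That of $a$ is $z(ce^{S_N})$. Note that $-K^3+K^2|w|\le|w|^3$ for all $w$. Hence there is an integrable $\Delta\ge0$, independent of $K$ and $\omega$, with two properties. It bounds the reservation values of all steps. Moreover, by (2), any continuation beginning with $u\ne a$ is worth, given $\theta$, at most
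$$
\Lambda\alpha^++\Delta-T(u)^+.\tag{6}
$$

Suppose the first control other than $a$ is $g_j$. Reveal for free, after that run,
$$
\mathcal G_j=\sigma(\alpha,B_j,\rho_j,\zeta_1,\dots,\zeta_{\rho_j}).
$$
Then $a$ and the steps $f_{j,r}$ with $r\le\rho_j$ give no further information. The conditional mean cost of $a$ is $\hat c_j$. The reservation values of these steps tend to $-\infty$ as $K\to\infty$.

For every other control $u$ we have $E[T(u)^+\mid\mathcal G_j]\to\infty$ almost surely. This is clear for gates. For a step $f_{i,r}$ it suffices that $P(S_{r-1}>B_i\mid\mathcal G_j)>0$, and there are three cases:

- if $i\ne j$, then $B_i$ is still an independent Gaussian variable;
- if $i=j$ and $r=\rho_j+1$, then $S_{r-1}>B_j$ almost surely;
- if $i=j$ and $r>\rho_j+1$, then $S_{r-1}$ is conditionally a non-degenerate Gaussian variable.

By (6) and Lemma A.4, the value after $g_j$, including the option of stopping at once, is at most
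$$
Y_j=\max\{\Lambda\alpha+\omega\epsilon,\ z(\hat c_j),\ \Lambda\alpha^++\Gamma_K\}.
$$
Here $\Gamma_K$ does not depend on $\omega$, satisfies $\Gamma_K\le E[\Delta\mid\mathcal G_j]$, and tends to $-\infty$ almost surely. Thus $Y_j-\Lambda\alpha^+\to z(\hat c_j)1_{\{\alpha<0\}}$, with an integrable upper bound, and
$$
E[Y_j]\le2K+(1-p)E[z(\hat c_j)]+o(1).
$$
The gate costs at least $E[T(g_j)]=K+(1-p)E[z(\hat c_j)]$. So beginning with a gate is worth at most $K+o(1)$.

By (6), beginning with a step is worth at most $2K+O(1)-bK^2$ for some $b>0$. Initially $a$ is idle, with reservation value $z(c)$. A second application of Lemma A.4 proves the claim.

*Step 4: a strategy with a stored run.* Put $\mathcal W_j(x)=E(x-z(\hat c_j))^+$. Consider the following strategy.

1. Run $a$ and store its score $X$. Choose $j$ maximising $\mathcal W_j(X)$.
2. Run $g_j$, and stop if its score is positive.
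3. Run $f_{j,1},\dots,f_{j,\rho_j}$.
4. Return $X$ if $X\ge z(\hat c_j)$. Otherwise repeat $a$ until its score exceeds $z(\hat c_j)$.

The values $B_j,\zeta_1,\zeta_2,\dots$ are estimated successively by equating each observed time with $T$. For fixed $K$ the errors are $\omega$ times fixed Gaussian variables.

Given $\theta$, the final search with threshold $y$ has expected net payoff $y+(G(y)-c_\theta(a))/\bar\Phi(y)$. We have
$$
1/\bar\Phi(z(c'))\le2+1/c',\qquad |z(c')|=O(1+c'+|\log c'|),
$$
and Gaussian variables have all exponential moments. Dominated convergence therefore applies as $k\to\infty$ and then $\omega\to0$. In the limit the estimates are exact, and the final search has conditional mean payoff $z(\hat c_j)$.

Next let $K\to\infty$. The expected cost of the gate is $E[T(g_j)]+o(1)$. Each step that is run has $S_{r-1}<B_j$, so its cost tends to zero and is at most $|\zeta_r|$. The expected payoff is thus
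$$
K-c+(1-p)E\max_j\mathcal W_j(X)+o(1).
$$
Choose $K$ large, then $\omega$ small, then $k$ large. Steps 2 and 3 give
$$
D(c)\ge(1-p)E\max_j\mathcal W_j(\epsilon)-c.\tag{7}
$$

*Step 5: the limit $\delta\to0$.* Under the measure $d\mathbb Q=e^{S_N}dP$, the $\zeta_r$ are independent $N(\delta^2/2,\delta^2)$ variables. In $\mathbb Q$-probability we have $S_N\to\infty$, $\max_r|\zeta_r|\to0$ and $B_j\to\log(c_j/c)>0$. Hence $\hat c_j\to c_j$ in $\mathbb Q$-probability. Fatou's lemma gives
$$
\liminf_{\delta\to0}\mathcal W_j(x)=\liminf_{\delta\to0}E_{\mathbb Q}\Big[\frac c{\hat c_j}\big(x-z(\hat c_j)\big)^+\Big]\ge\frac c{c_j}\big(x-z(c_j)\big)^+.
$$
Insert this in (7), using Fatou's lemma again. Let $p\to0$ and let the levels $c_j$ increase to a dense subset of $(c,\infty)$. For $x\le z(c)$, the supremum of the right-hand side over the levels is $c\,s(x)$. Therefore
$$
D(c)\ge c\,E[s(\epsilon)1_{\{\epsilon\le z(c)\}}]-c,
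$$
and Lemma A.1 completes the proof. ∎

### Proof of Theorem 2.2

Let $\pi'$ follow $\pi$ and call Algorithm 2 whenever $\pi$ would return an earlier run. By Lemma A.3 and (2), $C_\theta(\pi')<\infty$ almost surely, and the loss is at most
$$
E_\theta\sum_{n\le\tau,\ n\text{ stored}}\mathcal L_{u_{n-1}}(h_n).
$$
Whether run $n$ is made and stored is decided before $h_n$ is seen. Lemma A.3 thus gives Assertion 1.

Assertion 2 follows since $\tilde c_\theta=c_\theta$, and admissibility of $\pi'$ follows from (2). In a Gaussian model, Lemma A.1 with $y=-T/\sigma_T$ gives
$$
\tilde c_\theta=\gamma\sigma_T(q(y)-y)\le\gamma T^++2\gamma\sigma_T\le c_\theta+2\gamma\sigma_T.
$$
This proves Assertion 3.

For Assertion 4 take the problem of Section 4.2. Run and store $a$, run the test $(\ell,w_\ell)$, and return the better score. Each level $i$ with $1\le i\le L<i+m$ contributes at least $(1-p)\lambda R^{-i}R^i$, so
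$$
V^a\ge pQ-1-1/R+(1-p)\lambda E[\min(L,m)].\tag{8}
$$

Now consider a strategy without recall. The first test that uses a level not yet seen, or a key known to be wrong, takes time $W$ with conditional probability at least $1/2$. Scores are at most $Q+K+1$, so that continuation is worth at most $-1$. It can be replaced by a final run of $a$. We may therefore assume that only revealed keys are used. In particular, the first run is $a$.

Let $A$ be the event that no test is run. Let $j_s$ be the highest level seen before run $s$, with $j_1=0$. Let $O_s$ be the event that some test precedes run $s$ and no preceding test is closing. If run $s$ uses $a$ and has level $\ell_s$, put
$$
r_s=-1+v_{\ell_s}/R+v_{\ell_s}1_{\{\ell_s\ge j_s\}}1_{O_s}.
$$
The net payoff is at most
$$
QI1_{A^c}+(K+1)1_A+\sum_{s\le\tau,\ u_{s-1}=a}r_s.\tag{9}
$$
To see this, distinguish four cases.

- If the last run is a test, its score less its time is at most $QI$.
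- If the last run is $a$ and follows a closing test, that test cost at least the final score.
- If no test is run, the final score is at most $K+1$.
- If the last run is $a$ and $O_\tau$ holds, a test pays for the key $w_{\ell_\tau}\le1/R$. The remaining score $v_{\ell_\tau}$ is covered by $r_\tau$ when $\ell_\tau\ge j_\tau$. Otherwise it is at most $v_{j_\tau}/R$, and is covered by the run that revealed $j_\tau$.

The event $A$ is independent of $I$, so the first two terms of (9) have total mean $pQ$. The term $v_{\ell_s}/R$ has conditional mean at most $n\lambda/R\le\lambda/2$.

On $O_s$ we have $j_s\ge1$, and the posterior of $L$ lies on an interval of at most $m$ integers starting at $j_s$. Its weights are proportional to a power of $P(\ell=0\mid L)$, so they are non-increasing. The last term of $r_s$ thus has conditional mean
$$
\lambda E[L-j_s+1\mid\mathcal F_{s-1}]\le\lambda(m+1)/2.
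$$
Hence every $r_s$ has non-positive conditional mean, and $E[r_1]\le-1+n/R$. It follows that $V\le pQ-1+n/R$. With (8),
$$
V^a-V\ge(1-p)\frac{2E[\min(L,m)]}{m+2}-\frac{n+1}R.
$$
Let $R\to\infty$, $n\to\infty$, $m\to\infty$ and $p\to0$, in this order. ∎

### Proof of Theorem 2.3

Fix $\theta$ and let $\pi'$ be Algorithm 3.

*The score.* Condition on Step 1, on the scores $Y_j$ with $j\ne i$, and on $Y_i\in A_i$. The final score in Step 3 then has the same law as $Y_i$. In Step 4 the final score is at least $\underline M$, which exceeds all $Y_i$. So the final score stochastically dominates $\max(\underline M,Y_1,\dots,Y_k)$.

Fix $y$ and consider one execution of $\pi$, with best score $M$. Let $P_n$ be the probability that control $u_{n-1}$ scores at most $y$, and let $\Pi_n=P_1\cdots P_n$. The process
$$
\Pi_n\big(1+1_{\{\max_{i\le n}h_i>y\}}\big)
$$
is a bounded supermartingale starting at 1. Indeed, it cannot increase once $y$ has been exceeded. Before that, its expected one-step ratio is $P_n(2-P_n)\le1$.

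Put $\mu_0=E_\theta[\Pi_\tau1_{\{M\le y\}}]$ and $\mu_1=E_\theta[\Pi_\tau1_{\{M>y\}}]$. Optional stopping gives $\mu_0+2\mu_1\le1$. As the two executions are independent,
$$
P_\theta\big(\max(\underline M,Y_1,\dots,Y_k)\le y\big)=(\mu_0+\mu_1)^2-\mu_1^2=\mu_0(\mu_0+2\mu_1)\le\mu_0\le P_\theta(M\le y).
$$

*The number of runs.* Fix a set of controls, and measure expected numbers of runs in that set in units of those of $\pi$. Steps 1 and 2 each use 2 units.

Given Step 1 and the other replay scores, index $i$ is chosen in Step 3 with probability $P(Y_i\in A_i)$. It is then repeated $1/P(Y_i\in A_i)$ times on average. So each index accounts for at most one expected run, and Step 3 uses at most 2 units.

Let $\bar p(y)=P_\theta(M\ge y)$. Then $P_\theta(\bar p(\underline M)\le r)\le r^2$, so $E_\theta[1/\bar p(\underline M)]\le2$. Given $\underline M$, the number of copies started in Step 4 is geometric with mean $1/\bar p(\underline M)$. By Wald's identity, Step 4 uses at most 2 units.

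The total is at most 8, which proves Assertion 1.

*The lower bound.* In the problem of Section 4.3, the best score of $\pi$ is always at least $L$. Suppose $\pi'$ has both properties with a finite constant. Then its final score is almost surely at least $L$.

Like $\pi$, it never runs a test with a wrong key. It therefore tests only levels it has already seen, since changing an unseen key leaves the probability of the preceding history unchanged.

Take $L=1$. All tests score 0, so $\pi'$ must stop on a run of $a$. Suppose that with positive probability it stops at a level $\ell$ smaller than all earlier levels. The same history has the same probability when $L=\ell+1$, because every tested level is at least $\ell+1$. The final score would then be below $L$, a contradiction.

Thus $\pi'$ cannot stop while the levels it has drawn are strictly decreasing. Its expected number of runs of $a$ is at least
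$$
\sum_{s=0}^k\binom ks k^{-s}=(1+1/k)^k.
$$
This tends to $e$, whereas $\pi$ runs $a$ once. ∎

### Proof of Proposition 2.4

Use the model of Section 4.4 and let $\omega\to0$.

With recall, run $a$, then run $a_-$ if $t_1>1$ and $a_+$ otherwise, and return the better score. The expected total time tends to 1 and the expected score to $E(\Lambda\alpha)^+=3$. So $\liminf V^{\rm all}(\lambda)\ge3-\lambda$.

Now take $\gamma=1$ and no recall. By (3) and the monotonicity of $z$, every control satisfies $y_\theta\le H-\omega T$. Also $y_\theta(a)\to-1$, because $z(c')/c'\to-1$ as $c'\to\infty$. Hence $E(y_\theta^*-Y_0)^+\to0$, where $Y_0=\max(\Lambda\alpha,-1)$.

By (2), beginning with $a_\pm$ is worth at most $3-10E[\beta^+]+o(1)$, which is eventually negative. A first run of $a$ reveals nothing about $\alpha$, so beginning with $a$ is worth at most
$$
-1+\max(0,E[Y_0])+o(1)\le2-P(\Lambda\alpha\le-1)+o(1).
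$$
As $p\to0$, this probability tends to 1. Since $3-\lambda>1$, choosing $p$ and then $\omega$ small gives $V^{\rm all}(\lambda)>V(1)$. ∎
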